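\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\zz}{^{\top}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{Global Optimality of a Penalty-Free Double Tracking Method for Decentralized Generalized Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
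We study the maximization of a quadratic form under a generalized orthogonality constraint when both matrices are spread over a network, as in decentralized canonical correlation analysis. The double tracking method of Wang, Xiao and Liu is known to approach stationary points, but here every eigenvector is stationary. We prove that a penalty-free, single-vector variant reaches the \emph{global} optimum from a common random starting vector. After a short warm-up, it uses one exchange with the neighbors per iteration, solves no linear systems, and injects no noise. The local matrices are symmetric, the aggregate constraint matrix is positive definite, and the mixing matrices are doubly stochastic, uniformly contractive and possibly time-varying. In dimension $n$, with probability at least $1-\delta$, the optimality gap of every agent at every iteration $k\le K$ is $O(\ell/(\eta k))$, where $\ell=\log(4nK/\delta)$, provided that the stepsize $\eta$ is at most a constant times $\ell^{-3/2}$. The constants depend polynomially on the number of agents, the conditioning of the data and the connectivity of the network. No eigengap is needed, and the dependence on $\eta k$ and $\log n$ is that of the centralized power method. On a fixed network, further columns are obtained by deflation. The main difficulty is that the tracking errors can be far larger than the eigengap and than the initial component along the solution.
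\end{abstract}

\section{Introduction}

Consider $d$ agents who communicate over a network and wish to solve
\begin{equation}\label{opt:main}
\max_{X\in\R^{n\times p}}\ \tr(X\zz AX)\quad\text{s.\,t.}\quad X\zz MX=I_p,
\qquad A:=\frac1d\sum_{i=1}^dA_i,\quad M:=\frac1d\sum_{i=1}^dM_i,
\end{equation}
where $A_i$ and $M_i$ are known to agent $i$ only. This is the quadratic case of the problem with decentralized generalized orthogonality constraints introduced by Wang, Xiao and Liu \cite{WXL}. We work under the following assumption, in which the bound $1$ is a normalization.

\begin{assumption}\label{asp:data}
The matrices $A_i,M_i\in\R^{n\times n}$ are symmetric with spectral norm at most $1$, and $M\succeq\kappa^{-1}I$ for some $\kappa\ge1$.
\end{assumption}

The local matrices may be singular, indefinite and unrelated to each other. If $\mu_1\ge\dots\ge\mu_n$ are the eigenvalues of the pencil $(A,M)$, the optimal value of \eqref{opt:main} is $\mu_1+\dots+\mu_p$.

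\paragraph{Canonical Correlation Analysis (CCA)}
Suppose that each agent holds its own samples of two sets of variables. Let $2A_i$ be their joint sample covariance matrix and $M_i$ its block diagonal part. Up to scaling, \eqref{opt:main} is then the decentralized CCA model that motivates \cite{WXL} and is used in all of its experiments.

The algorithm CDADT of \cite{WXL} tracks both $AX$ and $MX$ across the network, and its guarantee is convergence to first-order stationary points. For CCA this leaves the main question open. Any $p$ eigenvectors that are $M$-orthonormal form a stationary point, including those with no correlation at all. We ask whether double tracking finds the \emph{leading} eigenvectors, and how quickly.

Even a complete theory of the centralized iteration would not answer this by a bound on the size of the errors. Take $M=I$, a simple top eigenvalue, and the rest of the spectrum spread evenly over an interval. A random unit vector has a component of order $n^{-1/2}$ along the top eigenvector, and the first step has length of order $\eta$. For large $n$, a single error whose size is any fixed power of $\eta$ can erase this component, and the exact iteration never recovers it. Consensus and tracking errors are of such a size, and they are functions of the same random vector. Their structure therefore has to be used.

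\subsection{Related Works}

The closest work is \cite{WXL}, from which we take the problem and the double tracking strategy. It treats general smooth objectives and proves an $O(\epsilon^{-2})$ bound for stationarity, together with convergence of the iterates under the Kurdyka--{\L}ojasiewicz property. Tracking goes back to dynamic average consensus \cite{ZM}, and we use it in the form studied on time-varying networks in \cite{NOS}. For $M=I$, convergence to leading eigenvectors under an eigengap has been established for DeEPCA \cite{YZ}, which performs several consensus steps per iteration, and for FAST-PCA \cite{GB}. Neither has a distributed constraint.

With one agent, our method is the classical gradient iteration for the Rayleigh quotient with a fixed stepsize. For iterations of this type, the sharp estimate of Knyazev and Neymeyr \cite{KN} yields convergence to $\mu_1$ once the quotient exceeds $\mu_2$. Alimisis, Kressner, Shao and Vandereycken \cite{AKSV} replace this requirement by an angle condition on the starting vector. Global guarantees for generalized eigenvalue problems have been obtained with inner linear solves \cite{GJKNS,AL}, with an auxiliary sequence that tracks such a solve \cite{BPFBJ}, or with fresh randomness at each step \cite{LJ,BM}. The accelerated method of \cite{AL}, run with accurate averaging at every step, has a better dependence on the accuracy than ours. Our subject is instead the plain single-loop dynamics, in which averaging is never completed between steps.

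Gradient descent \cite{LSJR} and gradient tracking \cite{DSK} avoid strict saddle points almost surely from suitable random initializations. These results give no rate, and gradient descent can need exponential time on general functions \cite{DJLJPS}. Polynomial bounds are available when noise is added \cite{JGNKJ}. We borrow from \cite{JGNKJ} the idea of comparing two trajectories to show that the set of stalled points is thin. We also use indefinite quadratic Lyapunov forms as in \cite{Lew}, the logarithmic convexity argument of \cite{AN}, and the classical passage from a weighted estimate for an adjoint equation to solvability. Everything needed from these methods is proved below.

\subsection{Contributions}

We show that penalty-free double tracking solves \eqref{opt:main} with $p=1$ to global optimality. Let $\lambda<1$ be the contraction factor of the network and $\Lambda=2d\kappa/(1-\lambda)$. Theorem \ref{thm:global} states that, for $\ell=\log(4nK/\delta)$ and $\eta\le\Lambda^{-C}\ell^{-3/2}$, a common random start gives
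\[
\mu_1-\frac{(X_i^{(k)})\zz AX_i^{(k)}}{(X_i^{(k)})\zz MX_i^{(k)}}\le\frac{\Lambda^{C}\ell}{\eta k}
\qquad\text{for all agents $i$ and all $1\le k\le K$}
\]
with probability at least $1-\delta$. Here $C$ is an absolute constant, which we do not compute. Accuracy $\epsilon$ is thus reached after $\Lambda^{O(1)}\epsilon^{-1}\log^{5/2}(n/(\epsilon\delta))$ communication rounds. The stepsize depends on the dimension and the accuracy only through logarithms. Once the gap to $\mu_1$ is guaranteed to be below the eigengap, the convergence is linear. On a fixed network, $p$ runs with deflation and $O(p)$ exact averaging operations give a feasible, nearly optimal solution of \eqref{opt:main} for any $p$ (Corollary \ref{cor:cca}).

The proof shows that the randomness of the starting vector survives along unstable directions for the whole run. Its source is a monotonicity property of the adjoint dynamics that holds although $A$ and $M$ need not commute. A regularity estimate with constants independent of the eigengap then carries this property over to the tracking dynamics.

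\subsection{Organization}

Section \ref{sec:pre} fixes the notation and the network model, and Section \ref{sec:alg} describes the algorithm. Section \ref{sec:conv} contains the analysis and the main theorem. Section \ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\lambda_{\max}$ for the largest eigenvalue of a symmetric matrix, and $B(P,\varrho)$ for a closed ball. The letter $C$ denotes absolute constants that may change from line to line. With
\[
\Lambda:=\frac{2d\kappa}{1-\lambda}\ge2,
\]
the notations $b\lesssim c$ and $b=O(c)$ mean from now on that $\norm{b}\le\Lambda^Cc$. The hidden factors never depend on $n$, $\eta$, the iteration counter or the eigenvalue gaps.

\subsection{Network Setting}

In each round, agent $i$ forms a weighted combination of the vectors of its current neighbors, with weights taken from the $i$-th row of a mixing matrix.

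\begin{assumption}\label{asp:network}
The mixing matrices of all rounds are fixed independently of the starting vector. Each of them, say $W$, satisfies $W\one=W\zz\one=\one$ and $\norm{W-\one\one\zz/d}\le\lambda$, where $\lambda<1$.
\end{assumption}

This covers the fixed connected networks of \cite{WXL}. The matrices may also be nonsymmetric and change from round to round.

\subsection{Rayleigh Quotient}

For $x\neq0$ and a stepsize $\eta>0$, let
\[
q(x):=x\zz Mx,\qquad\rho(x):=\frac{x\zz Ax}{q(x)},\qquad H(x):=\eta\,(A-\rho(x)M),\qquad r(x):=H(x)x.
\]
Then $|\rho|\le\kappa$, $H=O(\eta)$ and $x\zz r(x)=0$. The Jacobian of $x\mapsto x+r(x)$ is
\begin{equation}\label{eq:J}
J(x)=I+H(x)-\frac{2}{q(x)}\,Mx\,r(x)\zz .
\end{equation}
Since $H(x)\preceq\eta(\mu_1-\rho(x))M$, with equality of the quadratic forms at a top eigenvector of the pencil,
\begin{equation}\label{eq:curv}
\kappa^{-1}\eta\,(\mu_1-\rho(x))\le\lambda_{\max}(H(x))\le\eta\,(\mu_1-\rho(x)).
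\end{equation}

\section{Algorithm Development}\label{sec:alg}

\subsection{Search Direction}

For $p=1$ and the objective $-x\zz Ax/2$, the direction in which CDADT moves at a feasible point is $Ax-(x\zz Ax)Mx$. CDADT extends it to infeasible points by a constraint dissolving operator and a penalty. We use the extension that is homogeneous of degree one, namely $Ax-\rho(x)Mx$. It needs the same two tracked quantities and no penalty parameter.

The following identity explains this choice. It is not used in the proofs, where Lemma \ref{le:adjoint} takes its place. Along the flow $\dot x=r(x)$, the adjoint of the linearized equation is $-\dot\psi=H\psi-2\sigma r$ with $\sigma=x\zz M\psi/q(x)$. For any constant $s$ and $Q=H-sI$, the relation $\eta\dot\rho=2\norm r^2/q$ gives
\[
-\frac{\mathrm d}{\mathrm dt}\,\psi\zz Q\psi-2s\,\psi\zz Q\psi
=2\norm{Q\psi-\sigma r}^2+\eta\dot\rho\; q(\psi-\sigma x)\ \ge\ 0 .
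\]
Hence, if $\psi\zz H\psi>0$ at some time, the coordinate $\psi\zz x$ at that time cannot have become insensitive to the starting point, whatever saddle points were passed on the way.

\subsection{Algorithm Description}

Agent $i$ keeps an iterate $X_i\in\R^n$ and two trackers $U_i,V_i\in\R^n$, which estimate $AX_i$ and $MX_i$.

\begin{algorithm}[Penalty-free double tracking]\label{alg}\normalfont
Draw one vector $x_0$ uniformly from the unit sphere, for instance from a shared seed, and set $X_i^{(0)}=x_0$ for all $i$. Obtain $(U_i^{(0)},V_i^{(0)})$ by applying $\lceil\log(1/\eta)/(1-\lambda)\rceil$ mixing rounds to the pairs $(A_ix_0,M_ix_0)$. For $k=0,1,\dots$, with $W_k$ the current mixing matrix, set
\begin{align*}
X_i^{(k+1)}&=\sum_{j=1}^dW_k(i,j)X_j^{(k)}+\eta\Big(U_i^{(k)}-\frac{(X_i^{(k)})\zz U_i^{(k)}}{(X_i^{(k)})\zz V_i^{(k)}}\,V_i^{(k)}\Big),\\
U_i^{(k+1)}&=\sum_{j=1}^dW_k(i,j)U_j^{(k)}+A_i\big(X_i^{(k+1)}-X_i^{(k)}\big),\\
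V_i^{(k+1)}&=\sum_{j=1}^dW_k(i,j)V_j^{(k)}+M_i\big(X_i^{(k+1)}-X_i^{(k)}\big).
\end{align*}
The output of agent $i$ at iteration $k$ is $\hat X_i^{(k)}=X_i^{(k)}\big/\big((X_i^{(k)})\zz V_i^{(k)}\big)^{1/2}$.
\end{algorithm}

An iteration costs each agent one exchange of three vectors and one product with each of its two matrices. Scaling $x_0$ scales all iterates by the same factor. In the analysis we therefore allow $1\le\norm{x_0}\le2$.

\section{Convergence Analysis}\label{sec:conv}

Throughout this section, Assumptions \ref{asp:data} and \ref{asp:network} hold, $K\ge1$ is an integer, $\delta\in(0,1)$, and
\begin{equation}\label{eq:par}
\ell:=\log(4nK/\delta),\qquad L:=\Lambda^{C_0}\ell,\qquad \eta L^{3/2}\le\Lambda^{-C_1}.
\end{equation}
The absolute constants $C_0,C_1\ge1$ are large and are chosen last. No other constant depends on them. In particular, any quantity of order $O(\eta L^{3/2})$ may be assumed smaller than a prescribed power of $1/\Lambda$.

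\subsection{Consensus and Tracking Errors}

Let $x_k$ be the average of the $X_i^{(k)}$. Let $\xi_k$ stack the vectors $X_i^{(k)}-x_k$, and let $\zeta_k$ stack the deviations of $(U_i^{(k)},V_i^{(k)})$ from their averages. We collect all errors in one vector,
\[
y_k:=(\xi_k,c\,\zeta_k),\qquad \gamma:=\frac{1-\lambda}4,\qquad c:=\frac{\gamma}{2\sqrt d},
\]
which lies in the Euclidean space of stacks with zero mean.

\begin{lemma}\label{le:form}
On a region $\Omega=\{1/4<\norm x<4,\ \norm y<\Lambda^{-C}\}$, Algorithm \ref{alg} has the form
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{k+1}&=x_k+r(x_k)+\eta\,e(x_k,y_k),\\
y_{k+1}&=F_ky_k+G\,r(x_k)+\eta\,\tilde e(x_k,y_k),\qquad y_0=G_0x_0.
\end{aligned}
\end{equation}
The linear maps satisfy $\norm{F_k}\le1-2\gamma$, $\norm G\le\gamma$ and $\norm{G_0}\le\eta$. The maps $e$ and $\tilde e$ vanish at $y=0$, and their first and second derivatives are $O(1)$. Moreover,
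\begin{equation}\label{eq:radial}
x_k\zz(x_{k+1}-x_k)=O\big(\norm{r(x_k)}^2+\norm{y_k}^2\big).
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $k$, so that $\xi_i$ is the $i$-th block of $\xi$. Mixing preserves averages, so the averages of the trackers are $Ax+\frac1d\sum_iA_i\xi_i$ and $Mx+\frac1d\sum_iM_i\xi_i$. Thus $(X_i,U_i,V_i)$ equals $(x,Ax,Mx)$ plus a linear function of $y$ with norm $O(1)$. In particular, $X_i\zz V_i\ge1/(32\kappa)$ on $\Omega$ for a suitable $C$. The step added by agent $i$ is therefore $r(x)+\eta e_i(x,y)$, where $e_i(x,0)=0$ and the first two derivatives of $e_i$ are $O(1)$.

Let $e$ be the average of the $e_i$. Then $x^+=x+r+\eta e$ and $\xi_i^+=(W\xi)_i+\eta(e_i-e)$. The vector $\zeta^+-W\zeta$ is obtained by applying $(A_i,M_i)$ to $((W-I)\xi)_i+r+\eta e_i$ and removing the mean. On stacks with zero mean, $W$ has norm at most $\lambda$. This gives \eqref{eq:sys} with $\norm{F_k}\le\lambda+2\sqrt2c\le1-2\gamma$ and $\norm G\le c\sqrt{2d}\le\gamma$. The warm-up contracts $\zeta$ by a factor at most $\eta$, so $\norm{G_0}\le c\sqrt{2d}\,\eta\le\eta$.

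Finally, the step of agent $i$ is orthogonal to $X_i=x+\xi_i$. Hence $x\zz(x^+-x)=-\frac1d\sum_i\xi_i\zz(r+\eta e_i)$, which proves \eqref{eq:radial}.
\end{proof}

\subsection{Boundedness and Sufficient Descent}

We abbreviate $\rho_k=\rho(x_k)$, and similarly $q_k,H_k,r_k,J_k$. Define the residual $a_k\ge0$ and the merit function $D_k\ge0$ by
\[
a_k^2:=\norm{r_k}^2+\norm{y_k}^2,\qquad D_k:=\eta\,(\mu_1-\rho_k)+\frac{\norm{y_k}^2}{9\gamma}.
\]

\begin{lemma}\label{le:descent}
If $1\le\norm{x_0}\le2$, then for all $k\ge0$ we have $1/2\le\norm{x_k}\le3$, $a_k\lesssim\eta$, $D_k\lesssim\eta$, and
\begin{align}
\eta\,(\rho_{k+1}-\rho_k)&=2\norm{r_k}^2/q_k+O(\eta a_k^2),\label{eq:rho}\\
D_k-D_{k+1}&\ge a_k^2/10.\label{eq:descent}
\end{align}
In particular, $H_{k+1}-H_k=O(a_k^2)$.
\end{lemma}

\begin{proof}
Clearly $a_0\lesssim\eta$ and $D_0\lesssim\eta$. Suppose that the iterates up to $k$ lie in $\Omega$ and satisfy $1/2\le\norm{x_j}\le3$, so that $r_j=O(\eta)$. Since $\eta\tilde e=O(\eta\norm y)$, we have for $j\le k$
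\begin{equation}\label{eq:y}
\norm{y_{j+1}}\le(1-\gamma)\norm{y_j}+\gamma\norm{r_j},\qquad
\norm{y_{j+1}}^2\le(1-\gamma)\norm{y_j}^2+\gamma\norm{r_j}^2.
\end{equation}
Hence $y_{k+1}=O(\eta)$ with a constant independent of $k$. Put $v=x_{k+1}-x_k=r_k+O(\eta\norm{y_k})$. Then
\[
\eta\,(\rho_{k+1}-\rho_k)\,q_{k+1}=x_{k+1}\zz H_kx_{k+1}=2r_k\zz v+v\zz H_kv=2\norm{r_k}^2+O(\eta a_k^2).
\]
As $q_{k+1}=q_k+O(\eta)$, this is \eqref{eq:rho}. With $q_k\le9$ and \eqref{eq:y}, it gives $D_k-D_{k+1}\ge(1/9-O(\eta))a_k^2$, and \eqref{eq:descent} follows. Consequently $\sum_{j\le k}a_j^2\le10D_0\lesssim\eta$. By \eqref{eq:radial}, $\norm{x_{k+1}}^2=\norm{x_0}^2+O(\eta)$, which closes the induction.
\end{proof}

Our goal is the bound $D_k\le L/t_k$, where
\[
t_k:=k+1/\eta .
\]
We shall see that its first violation forces the trajectory to stall in the following sense. The number $N$ below is a fixed power of $\Lambda$, chosen in Lemma \ref{le:two}, with $N\ge\max\{24\kappa,2/\gamma\}$.

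\begin{definition}\label{def:stall}
Let $T,\tau_1,\tau_2$ be positive integers and $m\ge1/(2K)$, with $\tau_1<T\le K$ and $m(\tau_1+\tau_2)\le L$. A trajectory with $1\le\norm{x_0}\le2$ is \emph{stalled} if
\[
D_k\le L/t_k\quad(0\le k\le T),\qquad\lambda_{\max}(H_T)\ge m,\qquad D_{T-\tau_1}-D_{T+\tau_2}\le m/N .
\]
\end{definition}

For a stalled trajectory, \eqref{eq:curv} gives $m\le D_T$. Hence $m\lesssim\eta$, and $m\le L/t_k$ for $k\le T$. In the next three subsections we assume that
\begin{equation}\label{eq:K}
\max\{L,1/\eta\}\le K,
\end{equation}
which will turn out to be the only case of interest. Then $\Lambda$, $L$, $1/\eta$, $1/m$, $n$ and $T$ are all at most $e^{\ell}$.

\subsection{Sensitivity to the Initial Point}

Fix a stalled trajectory and a number $b\in\{0,m/2\}$. Let $b_k=0$ for $k<T-\tau_1$ and $b_k=b$ otherwise. For $0\le k\le T$, define
\[
s_k:=b_k-\frac1{t_k}-\frac{D_k}L,\qquad Q_k:=H_k-s_kI,\qquad\omega_k:=\prod_{j<k}(1+s_j)^2 .
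\]
By Definition \ref{def:stall} and \eqref{eq:descent},
\begin{equation}\label{eq:s}
s_k=O(\eta),\qquad|s_k-b_k|\le\frac2{t_k},\qquad s_k=O\Big(\frac L{t_k}\Big),\qquad
s_{k+1}-s_k\ge\frac1{t_{k+1}^2}+\frac{a_k^2}{10L}.
\end{equation}
We begin with the adjoint of the recursion $z_{k+1}=J_kz_k$, taken along the decentralized trajectory.

\begin{lemma}\label{le:adjoint}
Let $\psi_0=0$, let $\psi_1,\dots,\psi_T\in\R^n$ be arbitrary, and put $\phi_k=\psi_k-J_k\zz\psi_{k+1}$. Then
\[
\omega_T\,\psi_T\zz Q_T\psi_T+\sum_{k=1}^T\frac{\omega_k}{t_k^2}\norm{\psi_k}^2\le O(L)\sum_{k=0}^{T-1}\omega_k\norm{\phi_k}^2 .
\]
\end{lemma}

\begin{proof}
Fix $k<T$ and write $\psi=\psi_{k+1}$, $\beta=1+s_k$, $\sigma=x_k\zz M\psi/q_k$ and $h=Q_k\psi-\sigma r_k$. By \eqref{eq:J}, $\psi_k=\beta\psi+v$ with $v=h-\sigma r_k+\phi_k$. Since $Q_k\psi=h+\sigma r_k$,
\[
\psi_k\zz Q_k\psi_k=\beta^2\psi\zz Q_k\psi+2\beta\big(\norm h^2-\sigma^2\norm{r_k}^2+\ip{h+\sigma r_k,\phi_k}\big)+v\zz Q_kv .
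\]
We have $Q_k=O(\eta)$, $\beta=1+O(\eta)$ and $\sigma r_k=O(a_k\norm\psi)$. The term $2\beta\norm h^2$ absorbs the other terms that contain $h$, at a cost $O(\norm{\phi_k}^2+\eta a_k^2\norm\psi^2)$. Young's inequality bounds $2\beta|\ip{\sigma r_k,\phi_k}|$ by $a_k^2\norm\psi^2/(40L)+O(L)\norm{\phi_k}^2$. Thus
\[
\psi_k\zz Q_k\psi_k\ge\beta^2\big(\psi\zz Q_k\psi-2\sigma^2\norm{r_k}^2\big)-\Big(\frac1{40L}+O(\eta)\Big)a_k^2\norm\psi^2-O(L)\norm{\phi_k}^2 .
\]
The Cauchy--Schwarz inequality for $M$ gives $\sigma^2\le\psi\zz M\psi/q_k$. Therefore, by \eqref{eq:rho},
\[
\psi\zz(H_k-H_{k+1})\psi=\eta\,(\rho_{k+1}-\rho_k)\,\psi\zz M\psi\ge2\sigma^2\norm{r_k}^2-O(\eta)a_k^2\norm\psi^2 .
\]
The two terms $2\sigma^2\norm{r_k}^2$ cancel exactly. The remaining multiples of $a_k^2\norm\psi^2$ are absorbed by the last inequality in \eqref{eq:s}, because $\eta L$ is small. We obtain
\[
\psi_k\zz Q_k\psi_k\ge\beta^2\big(\psi\zz Q_{k+1}\psi+t_{k+1}^{-2}\norm\psi^2\big)-O(L)\norm{\phi_k}^2 .
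\]
Multiplying by $\omega_k$ and summing over $k$ proves the lemma.
\end{proof}

Let $u$ be a unit top eigenvector of $H_T$. Since $s_T\le m/2$, we have $u\zz Q_Tu\ge m/2$. For sequences of vectors, define
\[
\norm f_\circ^2:=\sum_{k=0}^{T-1}\frac{t_k^2}{\omega_k}\norm{f_k}^2,\qquad
\norm z_*^2:=\sum_{k=0}^{T-1}\frac{\norm{z_k}^2+t_k^2\norm{H_kz_k}^2+t_k^2a_k^2\norm{z_k}^2}{\omega_k}.
\]
The last two terms in $\norm z_*$ are the ones that drive the tracking errors. The next lemma controls them with the same weight as the source $f$, which is why $\eta$ need not be small relative to $m/\eta$.

\begin{lemma}\label{le:solve}
There is a linear map that assigns to $f=(f_k)_{k<T}$ and $\alpha\in\R$ a sequence $z=(z_k)_{k\le T}$ with
\[
z_{k+1}=J_kz_k+f_k,\qquad u\zz z_T=\alpha,\qquad\norm z_*^2\lesssim L^3\Big(\norm f_\circ^2+\frac{\alpha^2}{m\omega_T}\Big).
\]
\end{lemma}

\begin{proof}
Write $S=\norm f_\circ^2+\alpha^2/(m\omega_T)$. Consider the sequences $\psi$ in Lemma \ref{le:adjoint} with $\psi_T=\theta u$, $\theta\in\R$. By that lemma and the Cauchy--Schwarz inequality,
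\[
\Big|\sum_{k<T}\ip{\psi_{k+1},f_k}-\alpha\theta\Big|^2\lesssim LS\sum_{k<T}\omega_k\norm{\phi_k}^2 .
\]
The expression inside the absolute value is therefore a linear functional of $\phi$. It can be represented as $\sum_{k<T}\ip{z_k,\phi_k}$ with
\begin{equation}\label{eq:z0}
\sum_{k<T}\norm{z_k}^2/\omega_k\lesssim LS,
\end{equation}
and the representative of least norm is linear in $(f,\alpha)$. Set $z_T=J_{T-1}z_{T-1}+f_{T-1}$. Comparing the coefficients of $\psi_1,\dots,\psi_{T-1}$ and $\theta$ gives the recursion and $u\zz z_T=\alpha$.

To bound the other terms of $\norm z_*$, let $B_k=\Gamma D_kI-H_k$ and $E_k=z_k\zz B_kz_k$, where $\Gamma$ is a large power of $\Lambda$. By \eqref{eq:curv} and Lemma \ref{le:descent},
\[
0\preceq B_k\preceq I/4,\qquad B_{k+1}\preceq B_k-(\Gamma/20)\,a_k^2I .
\]
Write $z_{k+1}=z_k-B_kz_k+h$ with $h=\Gamma D_kz_k+O(a_k\norm{z_k})+f_k$. Expanding and using Young's inequality,
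\[
z_{k+1}\zz B_kz_{k+1}\le E_k-\norm{B_kz_k}^2+3\norm h^2 .
\]
Moreover, $\norm{z_{k+1}}^2\ge\norm{z_k}^2/4-\norm{f_k}^2$. We fix $\Gamma$ so that the decrease of $B_k$ dominates the term $O(a_k^2\norm{z_k}^2)$ in $3\norm h^2$. Then
\begin{equation}\label{eq:E}
E_{k+1}\le E_k-\norm{B_kz_k}^2-a_k^2\norm{z_k}^2+O\big(D_k^2\norm{z_k}^2+\norm{f_k}^2\big).
\end{equation}
Let $\chi_k=k^2/\omega_k$. By \eqref{eq:s}, $\chi_{k+1}-\chi_k\le O(L)(k+1)/\omega_k$. Since $0\le E_k\le\norm{z_k}\norm{B_kz_k}$,
\[
(\chi_{k+1}-\chi_k)E_k\le\tfrac12\chi_{k+1}\norm{B_kz_k}^2+O(L^2)\norm{z_k}^2/\omega_k .
\]
Multiply \eqref{eq:E} by $\chi_{k+1}$ and sum. Using $\chi_0=0$, $E_T\ge0$, $(k+1)D_k\le L$ and \eqref{eq:z0}, we get
\[
\sum_{k<T}\chi_{k+1}\big(\norm{B_kz_k}^2+a_k^2\norm{z_k}^2\big)\lesssim L^3S .
\]
As $\norm{H_kz_k}\le\norm{B_kz_k}+\Gamma D_k\norm{z_k}$, the same bound holds with $H_k$ in place of $B_k$. Finally, $t_k^2\le2k^2+2\eta^{-2}$. The contribution of $\eta^{-2}$ is covered by \eqref{eq:z0}, because $H_k$ and $a_k$ are $O(\eta)$.
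\end{proof}

We now restore the network. The linearization of \eqref{eq:sys}, with sources $f$ and $g$, is
\begin{equation}\label{eq:lin}
\begin{aligned}
z_{k+1}&=J_kz_k+\eta\,\mathrm De(x_k,y_k)[z_k,w_k]+f_k,\\
w_{k+1}&=F_kw_k+G(J_k-I)z_k+\eta\,\mathrm D\tilde e(x_k,y_k)[z_k,w_k]+g_k,\qquad w_0=G_0z_0,
\end{aligned}
\end{equation}
for $0\le k<T$. We regard a solution as the Euclidean vector $Z=(z_0,(z_k,w_k)_{1\le k\le T})$.

\begin{proposition}\label{prop:lin}
There is an absolute constant $C_2$ such that the following statements hold along every stalled trajectory.
\begin{enumerate}
\item[(a)] For all sources, \eqref{eq:lin} has a solution with $\norm Z\le e^{C_2\ell}\norm{(f,g)}$.
\item[(b)] For $f=0$ and $g=0$, it has a solution with
\[
\norm Z=1,\qquad\norm{z_T}\ge e^{-C_2\ell},\qquad\norm{z_{T-\tau_1}}^2+\norm{w_{T-\tau_1}}^2\le e^{C_2\ell-0.9m\tau_1}.
\]
\end{enumerate}
\end{proposition}

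\begin{proof}
Since $e$ and $\tilde e$ vanish at $y=0$, their derivatives applied to $(z_k,w_k)$ are $O(\norm{w_k}+a_k\norm{z_k})$. Given any sequence $z$, define $w$ by the second line of \eqref{eq:lin}. Then
\[
\norm{w_{k+1}}^2\le(1-\gamma)\norm{w_k}^2+O\big(\norm{H_kz_k}^2+a_k^2\norm{z_k}^2+\norm{g_k}^2\big),\qquad t_0\norm{w_0}\le\norm{z_0}.
\]
Consecutive weights $t_k^2/\omega_k$ have ratio $1+O(\eta)\le1+\gamma/2$. Summing with these weights gives $\norm w_\circ\lesssim\norm z_*+\norm g_\circ$, and hence
\[
\norm{\eta\,\mathrm De[z,w]}_\circ\lesssim\eta\,(\norm z_*+\norm g_\circ).
\]
Fix $\alpha$. For a trial source $\hat f$, let $z$ be the sequence assigned to $(\hat f,\alpha)$ by Lemma \ref{le:solve}, and define $w$ as above. The affine map $\hat f\mapsto f+\eta\,\mathrm De[z,w]$ has Lipschitz constant $O(\eta L^{3/2})\le1/2$ in the norm $\norm\cdot_\circ$. Its fixed point yields a solution of \eqref{eq:lin} with $u\zz z_T=\alpha$ and
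\begin{equation}\label{eq:full}
\norm z_*^2+\norm w_\circ^2\lesssim L^3\Big(\norm f_\circ^2+\norm g_\circ^2+\frac{\alpha^2}{m\omega_T}\Big).
\end{equation}
The pair $(z_T,w_T)$ is bounded through the last step of \eqref{eq:lin}.

Since $\sum_{k<T}1/t_k\le2\ell$, \eqref{eq:s} shows that $\omega_k$ is within a factor $e^{C\ell}$ of $\prod_{j<k}(1+b_j)^2$. Taking $b=0$ and $\alpha=0$ in \eqref{eq:full} proves (a).

For (b), take $b=m/2$, $\alpha=1$ and zero sources. Then $\norm{z_T}\ge1$, and $\norm{z_k}^2+\norm{w_k}^2\le e^{C\ell}\omega_k/\omega_T$ for $k<T$. The ratio $\omega_k/\omega_T$ is at most $e^{C\ell}$ for all $k$. For $k=T-\tau_1$ it is at most $e^{C\ell-0.9m\tau_1}$, since $(1+m/2)^2\ge e^{0.9m}$ for small $m$. Dividing by $\norm Z\in[1,e^{C\ell}]$ completes the proof.
\end{proof}

\subsection{Separation of Stalled Trajectories}

Proposition \ref{prop:lin} provides a direction that expands quickly just before time $T$. Two stalled trajectories cannot differ appreciably in such a direction, because the expansion would continue after time $T$.

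\begin{lemma}\label{le:two}
Let $N$ be a sufficiently large power of $\Lambda$. Let $(x_k,y_k)$ and $(x_k',y_k')$ be stalled trajectories with the same parameters, and put $z_k=x_k'-x_k$ and $w_k=y_k'-y_k$. If $\norm{z_k}\le m/N$ for $T-\tau_1\le k\le T$, then
\[
m\norm{z_T}^2\le e^{0.3m\tau_1}\Big(\norm{z_{T-\tau_1}}^2+\norm{w_{T-\tau_1}}^2+11e^{-m\tau_2/11}\Big).
\]
\end{lemma}

\begin{proof}
We work on the window $T-\tau_1\le k\le T+\tau_2$ and mark the quantities of the second trajectory by primes. Put $\bar a_k^2=a_k^2+a_k'^2$ and $\pi_k=\eta(\rho_k'-\rho_k)$. By \eqref{eq:descent}, the sum of $\bar a_k^2$ over the steps of the window is at most $20m/N$. Together with \eqref{eq:rho} and $\norm{z_T}\le m/N$, this gives $\pi_k=O(m/N)$ on the window. Direct computation shows that
\begin{equation}\label{eq:sec}
r_k'-r_k=H_k'z_k-\pi_kMx_k,\qquad\pi_k\,x_k\zz Mx_k'=z_k\zz(r_k+r_k').
\end{equation}

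For a power $\Gamma'$ of $\Lambda$, fixed below independently of $N$, define
\[
\varsigma_{T-\tau_1}=\frac m{10},\qquad\varsigma_{k+1}=\varsigma_k-\Gamma'(\bar a_k^2+\eta m^2),\qquad
\Phi_k=z_k\zz(H_k'-\varsigma_kI)z_k-\eta\norm{w_k}^2 .
\]
The total decrease of $\varsigma_k$ is at most $\Gamma'(20/N+\eta L)m$. For large $N$ we thus have $m/20\le\varsigma_k\le m/10$. Call $k$ \emph{regular} if $|\pi_k|\le24\kappa\bar a_k\norm{z_k}$.

\emph{Step 1: $k$ is regular if $k\le T$ or $\Phi_k\ge0$.}
If $\norm{z_k}\le1/(24\kappa)$, then $x_k\zz Mx_k'\ge1/(8\kappa)$, and $k$ is regular by the second identity in \eqref{eq:sec}. This covers $k\le T$. If $k$ is not regular, it follows that $\norm{z_k}>1/(24\kappa)$, and so $\bar a_k<|\pi_k|=O(m/N)$. The first identity then gives $\norm{H_k'z_k}\le O(m/N)\norm{z_k}<m\norm{z_k}/20$ for large $N$. Hence $\Phi_k<0$.

\emph{Step 2: growth at regular steps.}
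Let $k$ be regular, $\beta=1+\varsigma_k$, $Q=H_k'-\varsigma_kI$ and $v=z_{k+1}-\beta z_k$. The differences of $e$ and of $\tilde e$ between the two trajectories are $O(\norm{w_k}+\bar a_k\norm{z_k})$. For $\norm{z_k}\le1/10$ this follows from the derivative bounds, and otherwise from $e,\tilde e=O(\norm y)$. By \eqref{eq:sys} and \eqref{eq:sec},
\[
v=Qz_k+h,\quad h=O(\bar a_k\norm{z_k}+\eta\norm{w_k}),\quad
\norm{w_{k+1}}^2\le(1-\gamma)\norm{w_k}^2+O\big(\norm{H_k'z_k}^2+\bar a_k^2\norm{z_k}^2\big).
\]
Since $Q=O(\eta)$,
\[
z_{k+1}\zz Qz_{k+1}=\beta^2z_k\zz Qz_k+2\beta\ip{v-h,v}+v\zz Qv\ge\beta^2z_k\zz Qz_k+\tfrac32\norm v^2-5\norm h^2 .
\]
We also have $\norm{H_k'z_k}\le\norm v+\norm h+m\norm{z_k}$ and $H_{k+1}'-H_k'=O(\bar a_k^2)$. Combining these estimates,
\begin{align*}
\Phi_{k+1}-\beta^2\Phi_k\ge{}&\big(\tfrac32-O(\eta)\big)\norm v^2+\big(\gamma\eta-O(\eta^2)\big)\norm{w_k}^2\\
&+(\bar a_k^2+\eta m^2)\big((\Gamma'-O(1))\norm{z_{k+1}}^2-O(1)\norm{z_k}^2\big).
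\end{align*}
Since $\norm{z_k}^2\le4\norm{z_{k+1}}^2+O(\eta^2)\norm{w_k}^2$, a large $\Gamma'$ gives
\begin{equation}\label{eq:Phi}
\Phi_{k+1}\ge\beta^2\Phi_k+\norm v^2 .
\end{equation}

\emph{Step 3: conclusion.}
By Steps 1 and 2, once $\Phi_k$ is positive it grows by a factor at least $(1+m/20)^2\ge e^{m/11}$ per step until the end of the window. But $\Phi_k\le O(\eta)\le1$ throughout. Therefore $\Phi_k\le\vartheta:=e^{-m\tau_2/11}$ for $k\le T$, and for these $k$
\[
\Theta_k:=m\norm{z_k}^2+11(\vartheta-\Phi_k)\ge m\norm{z_k}^2 .
\]
Young's inequality gives $m\norm{z_{k+1}}^2\le(1+m/10)\beta^2m\norm{z_k}^2+11\norm v^2$. With \eqref{eq:Phi}, this yields for $k<T$
\[
\Theta_{k+1}\le(1+m/10)\beta^2\Theta_k\le e^{0.3m}\Theta_k .
\]
At $k=T-\tau_1$ we have $\Theta_k\le\norm{z_k}^2+\norm{w_k}^2+11\vartheta$, and the lemma follows.
\end{proof}

\subsection{Probability of Stalling}

The map from $x_0$ to $x_T$ can distort volumes by a factor exponential in $T$, so we do not study the density of $x_T$. We work instead on the manifold of entire trajectories. The next lemma shows that this manifold is nearly flat, and carries a nearly constant density, on small balls.

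\begin{lemma}\label{le:volume}
Let $\Psi$ be a $C^1$ map from an open subset of $\R^\nu=\R^n\times\R^{\nu-n}$ to $\R^{\nu-n}$. Suppose that its derivative in the second variable has determinant $1$, and that distinct zeros of $\Psi$ have distinct first components $x_0$. Let $\mathcal B$ be a compact set of zeros with $\norm{x_0}\le2$. Suppose that $R\ge1$ and $\varpi>0$ are such that every $P\in\mathcal B$ has the following properties.
\begin{enumerate}
\item[(i)] $\mathrm D\Psi$ is defined and $R$-Lipschitz on $B(P,1/R)$, and $\mathrm D\Psi(P)$ has a right inverse of norm at most $R$.
\item[(ii)] There is a unit vector $Z\in\ker\mathrm D\Psi(P)$ such that, whenever $P',P''\in\mathcal B\cap B(P,1/R)$ and $\norm{P''-P'-tZ}\le|t|/R$, we have $|t|\le\varpi$.
\end{enumerate}
Then the first components of $\mathcal B$ form a set of volume at most $1500R^3\nu^2\varpi\,\vol\,B(0,2)$ in $\R^n$.
\end{lemma}

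\begin{proof}
For a set of zeros, let $\mathfrak m$ denote the volume of the set of its first components. Let $\mathcal Z$ be the set of zeros with $\norm{x_0}\le2(1+1/n)$. Put $\varrho=1/(100\nu R^3)$ and $\varrho'=(1+1/\nu)\varrho$. We claim that, for every $Y\in\R^\nu$,
\begin{equation}\label{eq:local}
\mathfrak m\big(\mathcal B\cap B(Y,\varrho)\big)\le\frac{2\nu\varpi}\varrho\,\mathfrak m\big(\mathcal Z\cap B(Y,\varrho')\big).
\end{equation}
Integrating over $Y$ proves the lemma, since $(\varrho'/\varrho)^\nu\le e$, $\mathfrak m(\mathcal Z)\le e\,\vol\,B(0,2)$ and $200e^2\le1500$.

To prove \eqref{eq:local}, we may pick $P\in\mathcal B\cap B(Y,\varrho)$. Let $\mathcal D=\mathrm D\Psi(P)$, whose pseudoinverse satisfies $\norm{\mathcal D^\dagger}\le R$. On $B(P,10\varrho)$ we have
\[
\norm{\mathrm D\Psi-\mathcal D}\,\norm{\mathcal D^\dagger}\le\frac1{10\nu R}.
\]
Write points as $P+\xi+\chi$ with $\xi\in\ker\mathcal D$ and $\chi\perp\ker\mathcal D$, and restrict to $\norm\xi,\norm\chi\le4\varrho$. The map $\chi\mapsto\chi-\mathcal D^\dagger\Psi(P+\xi+\chi)$ is $1/(10\nu R)$-Lipschitz in $(\xi,\chi)$ and vanishes at the origin. By the contraction principle, the zeros in this region form the graph of a $C^1$ function $\chi(\xi)$ with Lipschitz constant at most $1/R$. This graph contains $\mathcal B\cap B(Y,\varrho)$, with $\norm\xi\le2\varrho$ on that set.

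The map that sends a point of $\R^\nu$ to $(x_0,\Psi)$ has Jacobian determinant $1$. By the Schur complement formula, the density of $\mathfrak m$ on the graph with respect to $\mathrm d\xi$ is $1/|\det\partial_\chi\Psi|$. This is a constant divided by $\det(\mathrm D\Psi\,\mathcal D^\dagger)$. As $\norm{\mathrm D\Psi\,\mathcal D^\dagger-I}\le1/(10\nu)$, the density varies by a factor less than $2$.

Now consider a line parallel to $Z$ in $\ker\mathcal D$. By (ii), its points that correspond to $\mathcal B\cap B(Y,\varrho)$ lie in an interval of length $\varpi$. If there is such a point, the segment of length $\varrho/\nu$ centered there corresponds to points of $\mathcal Z\cap B(Y,\varrho')$. Fubini's theorem gives \eqref{eq:local}.
\end{proof}

\begin{proposition}\label{prop:stall}
There are absolute constants $c_1,c_2\ge1$ with the following property. If \eqref{eq:K} holds, $\tau_1=\lceil c_1\ell/m\rceil$ and $\tau_2=\lceil c_2\ell/m\rceil$, then the starting points of stalled trajectories form a set of volume at most $e^{-4\ell}\,\vol\,B(0,2)$.
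\end{proposition}

\begin{proof}
Consider arbitrary sequences $P=(x_0,(x_k,y_k)_{1\le k\le T})$ with all $(x_k,y_k)\in\Omega$, where $y_0=G_0x_0$. Let $\Psi(P)$ list the differences between the two sides of \eqref{eq:sys} for $0\le k<T$. The zeros of $\Psi$ are the trajectories. Its derivative in $(x_k,y_k)_{k\ge1}$ is block triangular with identity diagonal. The dimension satisfies $\nu\le e^{C\ell}$, and $\mathrm D\Psi$ is $O(1)$-Lipschitz on balls in the domain. Let $\mathcal B$ be the compact set of stalled trajectories, truncated at time $T$. We may assume that it is nonempty, so that $m\le1$.

Take $R=e^{m\tau_1}\in[e^{c_1\ell},e^{2c_1\ell}]$. For large $c_1$, condition (i) of Lemma \ref{le:volume} follows from Lemma \ref{le:descent} and Proposition \ref{prop:lin}(a). For (ii), take $Z$ from Proposition \ref{prop:lin}(b), and let $P',P'',t$ be as in (ii). For large $c_1$, the components of $P''-P'$ satisfy
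\[
\norm{z_k}\le\frac2R\le\frac mN,\qquad\norm{z_T}\ge\tfrac12e^{-C_2\ell}|t|,\qquad
\norm{z_{T-\tau_1}}^2+\norm{w_{T-\tau_1}}^2\le4t^2e^{C_2\ell-0.9m\tau_1}.
\]
Lemma \ref{le:two} gives
\[
\tfrac m4e^{-2C_2\ell}\,t^2\le4t^2e^{C_2\ell-0.6m\tau_1}+11e^{0.3m\tau_1-m\tau_2/11}.
\]
We fix $c_1$ so large that the first term on the right is at most half of the left side, and that $88e^{2C_2\ell}/m\le R$. Then $|t|\le\varpi:=Re^{-m\tau_2/22}$. By Lemma \ref{le:volume}, the relative volume is at most $\exp\big((C+8c_1-c_2/22)\ell\big)$. This is at most $e^{-4\ell}$ for large $c_2$.
\end{proof}

\subsection{Global Convergence}

We can now state and prove the main result.

\begin{theorem}\label{thm:global}
There is an absolute constant $C_*$ with the following property. Suppose that Assumptions \ref{asp:data} and \ref{asp:network} hold. Let $K\ge1$ be an integer, $\delta\in(0,1)$, $\ell=\log(4nK/\delta)$ and $\Lambda=2d\kappa/(1-\lambda)$, and let
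\[
0<\eta\le\Lambda^{-C_*}\ell^{-3/2}.
\]
Then Algorithm \ref{alg} is well defined. With probability at least $1-\delta$, for every agent $i$ and every $1\le k\le K$,
\begin{equation}\label{eq:main}
\mu_1-\rho(\hat X_i^{(k)})\le\frac{\Lambda^{C_*}\ell}{\eta k},\qquad
\norm{X_i^{(k)}-x_k}^2+\big|(\hat X_i^{(k)})\zz M\hat X_i^{(k)}-1\big|^2\le\frac{\Lambda^{C_*}\ell}k .
\end{equation}
Suppose in addition that $\mu_1-\Delta$ is the largest eigenvalue below $\mu_1$ and that $K\ge\Lambda^{C_*}\ell/(\eta\Delta)$. Then, on the same event, both left-hand sides in \eqref{eq:main} are at most $\Lambda^{C_*}(1-\Lambda^{-C_*}\eta\Delta)^{k-K}$ for all $k\ge K$.
\end{theorem}

\begin{proof}
For large $C_*$, \eqref{eq:par} holds, and the iterates stay in $\Omega$ by Lemma \ref{le:descent}. We first prove that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
D_k\le L/t_k\qquad(0\le k\le K).
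\end{equation}

Let $1\le\norm{x_0}\le2$, and suppose that $j\le K$ is the first index at which \eqref{eq:goal} fails. Then $t_j\ge L/D_0$, where $D_0\lesssim\eta$. For large $C_0$ and $C_1$, this gives $t_j\ge\max\{4/\eta,2L\}$. Hence $j\ge3t_j/4$, and \eqref{eq:K} holds. Put $m=L/(2\kappa t_j)$, so that $1/(2K)\le m\le1$. Since $D_k$ is nonincreasing and $j$ is minimal,
\[
2\kappa m\le D_k\le4\kappa m\qquad(j/2\le k\le j).
\]
This range contains at least $t_j/4=L/(8\kappa m)$ steps. Take $\tau_1,\tau_2$ from Proposition \ref{prop:stall}, so that $\tau_1+\tau_2\le2(c_1+c_2)\ell/m$. For large $C_0$, the range contains at least $2\kappa N$ consecutive windows of $\tau_1+\tau_2$ steps each. On one of them, say $[T-\tau_1,T+\tau_2]$, the merit function decreases by at most $m/N$.

By \eqref{eq:descent}, $\norm{y_T}^2\le10m/N$. Since $N\ge2/\gamma$, it follows that $\eta(\mu_1-\rho_T)\ge D_T-m\ge\kappa m$. Thus $\lambda_{\max}(H_T)\ge m$ by \eqref{eq:curv}, and the trajectory is stalled with parameters determined by $(j,T)$. There are at most $K^2$ such pairs. By Proposition \ref{prop:stall}, the starting points that violate \eqref{eq:goal} have volume at most $K^2e^{-4\ell}\,\vol\,B(0,2)$.

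If a unit vector violates \eqref{eq:goal}, so do its multiples by factors in $[1,2]$, because scaling up does not decrease $D_k$. The shell $1\le\norm{x_0}\le2$ has at least half the volume of $B(0,2)$. The failure probability is therefore at most $2K^2e^{-4\ell}\le\delta$.

Next we pass to the individual agents. With $v=X_i^{(k)}-x_k=O(\norm{y_k})$,
\[
\eta\big(\rho(X_i^{(k)})-\rho_k\big)\,q(X_i^{(k)})=2r_k\zz v+v\zz H_kv=O(a_k^2),\qquad V_i^{(k)}=MX_i^{(k)}+O(\norm{y_k}).
\]
Since $a_k^2\le10D_k$, the left-hand sides in \eqref{eq:main} are $O(D_k/\eta)$ and $O(D_k)$, respectively. This proves \eqref{eq:main}.

Under the additional hypothesis, \eqref{eq:goal} gives $D_k\le\eta\Delta/2$ for all $k\ge K$. No eigenvalue lies in $(\mu_1-\Delta,\mu_1)$. Expanding $x_k$ in $M$-orthonormal eigenvectors therefore gives Temple's inequality,
\[
r_k\zz M^{-1}r_k\ge\eta^2q_k(\mu_1-\rho_k)(\rho_k-\mu_1+\Delta)\ge\tfrac12\eta^2q_k\Delta\,(\mu_1-\rho_k).
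\]
Hence $\eta\Delta D_k\lesssim a_k^2$, and \eqref{eq:descent} yields $D_{k+1}\le(1-\Lambda^{-C}\eta\Delta)D_k$. As $D_K\lesssim\eta$, the last assertion follows.
\end{proof}

\begin{remark}\normalfont
The factor $\log n/(\eta k)$ in \eqref{eq:main} cannot be improved for this iteration. Take $d=1$, $M=I$ and $A=\mathrm{diag}(2\epsilon,0,\dots,0)$ with $\epsilon\le1/2$. The norm of the iterate does not decrease, and its first coordinate grows by a factor at most $1+2\eta\epsilon$ per step. With probability at least $1/2$, the square of this coordinate is initially at most $2/n$. An optimality gap of $\epsilon$ requires it to reach $1/2$, and hence $k\ge\log(n/4)/(4\eta\epsilon)$.
\end{remark}

\subsection{Several Columns}

For $p>1$ we use deflation by projection, as in \cite{AL}.

\begin{corollary}\label{cor:cca}
Suppose that Assumptions \ref{asp:data} and \ref{asp:network} hold on a fixed, undirected, connected network. Let $1\le p\le n$ and $\epsilon,\delta\in(0,1/2]$. Using $p$ successive runs of Algorithm \ref{alg} and $2p$ exact averages along a spanning tree, the agents obtain with probability at least $1-\delta$ a common matrix $X=[\hat x_1,\dots,\hat x_p]$ with
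\[
X\zz MX=I_p,\qquad\hat x_j\zz A\hat x_j\ge\mu_j-\epsilon\quad(1\le j\le p).
\]
In particular, $X$ is within $p\epsilon$ of the global optimum of \eqref{opt:main}. The number of communication rounds is at most $p\Lambda^C\epsilon^{-1}\log^{5/2}(n/(\epsilon\delta))$, and each message has at most three vectors of $\R^n$.
\end{corollary}

\begin{proof}
Put $\hat A_i=A_i+2\kappa M_i$, with average $\hat A$. Then $\norm{\hat A_i}\le3\kappa$, and the eigenvalues of $(\hat A,M)$ are $\mu_j+2\kappa\ge1$. Suppose that all agents know an $M$-orthonormal matrix $X$ with $j-1$ columns, as well as $MX$. The $M$-orthogonal projector $\Pi=I-XX\zz M$ has norm at most $\sqrt\kappa$. Thus the matrices $\Pi\zz\hat A_i\Pi/(3\kappa^2)$ and $M_i$ satisfy Assumption \ref{asp:data}.

Run Algorithm \ref{alg} on these matrices from a fresh random vector. With $\bar\ell=C\log(n\Lambda/(\epsilon\delta))$, take
\[
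\eta=\Lambda^{-C_*}\bar\ell^{-3/2},\qquad K=\big\lceil3\kappa^2\Lambda^{C_*}\bar\ell/(\eta\epsilon)\big\rceil .
\]
For large $C$ we have $\log(4nKp/\delta)\le\bar\ell$, so \eqref{eq:goal} holds with probability at least $1-\delta/p$. The range of $\Pi$ has codimension $j-1$. By the Courant--Fischer theorem, the top eigenvalue of $(\Pi\zz\hat A\Pi,M)$ is at least $\mu_j+2\kappa$. Therefore
\[
(\Pi x_K)\zz\hat A\,(\Pi x_K)\ge(\mu_j+2\kappa-\epsilon)\,q(x_K)>0 .
\]
Since $q(\Pi x_K)\le q(x_K)$, the vector $\hat x_j=\Pi x_K/q(\Pi x_K)^{1/2}$ is $M$-orthogonal to the previous columns and satisfies $\hat x_j\zz A\hat x_j\ge\mu_j-\epsilon$. The agents obtain $x_K$ and then $Mx_K$ by two exact averages, each taking at most $2d$ rounds. From these they compute $\hat x_j$ and $M\hat x_j$. Induction on $j$ and a union bound complete the proof.
\end{proof}

\section{Conclusion}\label{sec:end}

We have shown that a penalty-free double tracking iteration, with one exchange per step and no injected noise, finds the leading generalized eigenvalue of a distributed pencil from a random start. Up to logarithms and a polynomial in $d$, $\kappa$ and $1/(1-\lambda)$, it needs $1/\epsilon$ rounds, whatever the eigengap. With deflation on a fixed network, this gives a global optimality guarantee for decentralized CCA.

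Our theorem does not cover CDADT itself. The exact cancellation in Lemma \ref{le:adjoint} uses the Rayleigh quotient as the multiplier, and we do not know whether a comparable bound holds with the penalty multiplier of \cite{WXL}, or when all $p$ columns are updated at once. It also remains open to find the true dependence on $d$, $\kappa$ and $\lambda$, and to remove the logarithmic factor from the stepsize.

\end{document}
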